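# Convexity of the expected degree of a bivariate log-concave distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

The degree of a point is the number of independent observations of a random vector that must be drawn until their convex hull contains the point. We prove that, for every log-concave density in the plane, the expected degree is strictly convex on the interior of the support. For such a density, the expected degree depth is therefore quasiconcave and has a unique deepest point. The probability of being covered by a fixed number $k\ge 3$ of observations behaves differently. For the uniform distribution on a convex polygon it is never quasiconcave, and the case $k=3$ is the simplicial depth. Nevertheless, for the uniform distribution on any planar convex body, this probability is strictly concave on a central region and has a unique maximizer. The results follow from formulas for the first two derivatives of the coverage function of a random polygon.

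**Keywords:** convex hull; data depth; depth-trimmed region; expected degree depth; log-concave distribution; simplicial depth.

**AMS subject classifications:** 62H05; 60D05; 52A22

## 1 Introduction

A depth function orders points from the center of a distribution outwards, and its level sets serve as central regions. One of the requirements that Dyckerhoff (2004) places on a depth is quasiconcavity, which says that these regions are convex. The halfspace depth always meets it, because it is an infimum over directions. No such argument is available for depths defined by averaging over random samples.

Cascos (2007) studied two depths of the second kind. One is the probability $d_k(x)$ that the convex hull of $k$ independent observations covers $x$. It includes the simplicial depth of Liu (1990). The other is the expected degree depth, the reciprocal of the mean number of observations needed to cover $x$. Extending an argument of Liu, he showed that both decrease along rays from the center of an absolutely continuous, angularly symmetric distribution. Their central regions are then starshaped. For discrete distributions even this can fail, see Zuo and Serfling (2000) and Cascos (2007, Ex. 8).

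We ask whether these regions are *convex* when the distribution is itself convex, in the sense of having a log-concave density. The answer is trivially positive for elliptical distributions, and in the Gaussian case $d_k$ is known explicitly (Kabluchko and Zaporozhets, 2020). For general distributions on $\mathbb R^p$, Hayakawa et al. (2023) proved that the median number of observations needed to cover a point, multiplied by its halfspace depth, lies between $1/2$ and $3p+1$. Pafis (2026) applies this comparison to convex bodies. Such bounds place a central region between two convex sets, but do not decide whether it is convex. We know of no earlier work that decides it, even for the uniform distribution on a square.

We answer the question in the plane, where the two kinds of depth give opposite answers. For every bivariate log-concave density, the expected degree $\sum_k(1-d_k)$ is strictly convex on the interior of the support. In contrast, for the uniform distribution on a convex polygon, no $d_k$ with $k\ge3$ is quasiconcave. We also show that each $d_k$ with $k\ge 3$ has a unique maximizer for the uniform distribution on any planar convex body. In particular, such a body has a unique simplicial median.

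Section 2 fixes the notation and collects the classical results that we use. In Section 3 we compute the Hessian of the coverage function and compare its two terms. Section 4 deals with the expected degree, and Section 5 with a fixed number of observations. Section 6 contains some concluding remarks. An inequality for log-concave functions on a quadrant is proved in the Appendix.

## 2 Bivariate degree-type depths

Throughout, $P$ is a probability distribution on $\mathbb R^2$ with density $f$, and $X_1,X_2,\dots$ are independent observations from $P$. The *degree* of a point $x$ is
$$N(x):=\inf\{k: x\in \mathrm{co}\{X_1,\dots,X_k\}\}.$$
The depths under study are
$$d_k(x):=\Pr(N(x)\le k),\qquad \mathrm{ED}(x):=\frac1{\mathbb E N(x)}=\Big(\sum_{k\ge0}(1-d_k(x))\Big)^{-1}.$$
The simplicial depth is $d_3$. All these functions are affine invariant and upper semicontinuous, and they vanish at infinity (Cascos, 2007, Sec. 3.1). Hence they attain their maxima.

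For an angle $\theta$, let $u=(\cos\theta,\sin\theta)$ and $n=(-\sin\theta,\cos\theta)$. We use the following functions of $(x,\theta)$:
$$A:=P(\{y:\langle y-x,n\rangle\ge0\}),\qquad m_\pm:=\int_0^\infty f(x\pm su)\,ds,\qquad M_\pm:=\int_0^\infty s f(x\pm su)\,ds,$$
$$\ell:=m_++m_-,\qquad \mu:=M_+-M_-,\qquad W:=m_+M_-+m_-M_+ .$$
A prime on a function of $(x,\theta)$ denotes its derivative in $\theta$. The symbol $\partial_v$ denotes the derivative in $x$ along $v$, with $\theta$ fixed. Polar coordinates around $x$ give
$$A(x,\theta)=\int_\theta^{\theta+\pi}M_+(x,\omega)\,d\omega,\qquad\text{so that}\qquad A'=-\mu\quad\text{a.e.}\tag{1}$$

The halfspace depth is $\mathrm{HD}(x)=\min_\theta A(x,\theta)$. It is continuous and quasiconcave. Almost surely, a sample fails to cover $x$ exactly when one of its points sees all the others on its clockwise side, as viewed from $x$. This gives the formula of Jewell and Romano (1982),
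$$1-d_k(x)=k\int_0^{2\pi}M_+\,(1-A)^{k-1}\,d\theta,\qquad k\ge1.\tag{2}$$
In particular,
$$1-d_k(x)\le k\,(1-\mathrm{HD}(x))^{k-1}.\tag{3}$$

We call $P$ *log-concave* if $\log f$ is concave, with the value $-\infty$ allowed. The uniform distribution on a convex body (a compact convex set with nonempty interior) is an example. For log-concave $P$, we write $\Omega$ for the interior of the support. On $\Omega$, the density is positive and continuous, $\mathrm{HD}>0$, and $\mathbb EN<\infty$ by (3). Outside $\Omega$ we have $N=\infty$ almost surely, so $\mathrm{ED}=0$.

We use the following classical facts.

**C1** Marginals and convolutions of integrable log-concave functions are log-concave (Prékopa, 1973).

**C2** If $g$ is a positive integrable log-concave function on $\mathbb R^2$ and $r\ge1$, then $\xi\mapsto\big(\int_0^\infty s^{r-1}g(s\xi)\,ds\big)^{-1/r}$ is convex. This is due to Ball (1988); for $g$ not necessarily even, see Brazitikos et al. (2014, Sec. 2.5).

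**C3** If $P$ is uniform on a planar convex body, then $\sqrt{A(\cdot,\theta)}$ is concave on that body for every $\theta$. This follows from the Brunn–Minkowski inequality.

**C4** If $P$ is uniform on a planar convex body, then its centroid has halfspace depth at least $4/9$ (Winternitz's theorem, see Grünbaum, 1960).

## 3 Derivatives of the coverage function

We differentiate only for *regular* distributions, by which we mean those of the following two types.

- **Type (a).** The density $f$ is positive, log-concave and smooth, and it decreases rapidly together with all its derivatives.
- **Type (b).** $P$ is uniform on a convex body of area one with smooth boundary.

In both cases $m_\pm$, $M_\pm$ and $A$ are smooth on $\Omega\times\mathbb R$. For type (b) this follows from the implicit function theorem and (1). Other distributions are reached by approximation.

**Lemma 1.** *For every log-concave $P$ there are distributions $P_j$ of type (a) such that:*

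1. *the functions $A$, $\mathrm{HD}$ and each $d_k$ of $P_j$ converge uniformly to those of $P$;*
2. *the functions $f$, $m_\pm$ and $M_\pm$ of $P_j$ converge to those of $P$ for all $x\in\Omega$ and all $\theta$.*

*If $P$ is uniform on a convex body of area one, the $P_j$ may instead be taken of type (b). The convergence in 2 is then locally uniform.*

*Proof.* Convolve $f$ with the centered normal density of covariance $I/j$, multiply by $e^{-\|x\|^2/j}$, and normalize. By C1, the resulting densities $f_j$ are of type (a). They converge to $f$ in $L^1$, which gives 1.

They also converge pointwise off $\partial\Omega$. A log-concave density satisfies a bound $f(x)\le Ce^{-c\|x\|}$, and the $f_j$ then satisfy such a bound uniformly in $j$. A line through a point of $\Omega$ meets $\partial\Omega$ at most twice, so dominated convergence gives 2.

For the last statement, approximate the body in the Hausdorff metric by smooth convex bodies of area one. ∎

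The first formula below is an infinitesimal form of Liu's (1990) count of the simplices that a moving point enters and leaves. The second is our main tool.

**Proposition 2.** *Let $P$ be regular, let $G$ be smooth on $(0,1)$, and put $\psi=-G'$ and $F(x)=\int_0^{2\pi}M_+G(A)\,d\theta$. For $x\in\Omega$ and $v\in\mathbb R^2$,*
$$\partial_vF(x)=\int_0^{2\pi}\langle v,n\rangle\,W\,\psi(A)\,d\theta,\tag{4}$$
$$\partial_v^2F(x)=\int_0^{2\pi}\langle v,n\rangle^2\,\big(-\psi'(A)\,R-\psi(A)\,S\big)\,d\theta,\tag{5}$$
*where*
$$R:=\ell W+\tfrac12f(x)\mu^2,\qquad S:=-\partial_nW-\tfrac12f(x)\mu'.$$

*Proof.* We have $\partial_uA=0$, $\partial_nA=-\ell$, and
$$\partial_um_\pm=\mp f(x),\qquad \partial_uM_\pm=\mp m_\pm,\qquad \partial_nM_\pm=\pm m_\pm'.\tag{6}$$
For type (a), these identities follow by differentiation under the integral sign. For type (b), $m_\pm$ are the distances from $x$ to the boundary along $\pm u$, and $M_\pm=m_\pm^2/2$, so the first two are clear. To first order, a rotation by $\varepsilon$ about $x$ displaces the point $x\pm m_\pm u$ by $\pm\varepsilon m_\pm n$. Hence $m_\pm'=\pm m_\pm\partial_nm_\pm$, which is the third.

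Write $v=v_uu+v_nn$, so that $v_n'=-v_u$. By (6), $\partial_vM_+=(v_nm_+)'$. Integrating by parts in $\theta$ and using (1), we get
$$\partial_vF=\int_0^{2\pi}\big[(v_nm_+)'G(A)+v_n\ell M_+\psi(A)\big]d\theta=\int_0^{2\pi}v_n(\ell M_+-m_+\mu)\,\psi(A)\,d\theta .$$
Since $\ell M_+-m_+\mu=W$, this is (4).

By (6), $\partial_uW=f(x)\mu$. Differentiating (4) therefore gives
$$\partial_v^2F=\int_0^{2\pi}v_n^2\big[\psi(A)\,\partial_nW-\psi'(A)\,\ell W\big]d\theta+f(x)\int_0^{2\pi}v_nv_u\,\mu\,\psi(A)\,d\theta .$$
As $v_nv_u=-\frac12(v_n^2)'$, the last integral equals $\frac12\int_0^{2\pi} v_n^2\,[\psi(A)\mu'-\psi'(A)\mu^2]\,d\theta$. This proves (5). ∎

### 3.1 Comparison of the two terms

In our applications $\psi$ is nonnegative and nonincreasing. The term in $R$ is then nonnegative, while $S$ can have either sign. We bound $S$ by a multiple of $R/A$.

**Proposition 3.** *If $P$ is of type (b), then $AS\le2R$.*

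*Proof.* Put $a=m_+$ and $b=m_-$. Then $W=ab\ell/2$ and $\mu=(a-b)\ell/2$, so $R=\ell^4/8$. By (6), $\mu'=a^2\partial_na+b^2\partial_nb$. Moreover,
$$\partial_nW=(ab+b^2/2)\,\partial_na+(ab+a^2/2)\,\partial_nb .$$
Hence $S=-\frac12\ell^2\partial_n\ell$. By C3, $2A\,\partial_n^2A\le(\partial_nA)^2$, that is, $-2A\,\partial_n\ell\le\ell^2$. Thus $AS\le\ell^4/4=2R$. ∎

For type (a) we need the following lemma, which is proved in the Appendix.

**Lemma 4.** *Let $g(s,z)$ be a positive multiple of a density of type (a). Put*
$$Q=\int_0^\infty\!\!\int_0^\infty g\,ds\,dz,\qquad m=\int_0^\infty g(s,0)\,ds,\qquad M=\int_0^\infty s\,g(s,0)\,ds,$$
$$\eta_i=-\int_0^\infty s^i\,\partial_zg(s,0)\,ds,\qquad \rho=\frac{g(0,0)M}{m^2},\qquad\gamma=\frac{Q\eta_1}{mM},\qquad\delta=\frac{Q\eta_2}{2M^2}.$$
*Then $Q\eta_0\le m^2$, and at least one of the following holds:*

1. *$\gamma-2+\rho\le0$ and $\delta\le1$;*
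2. *$\gamma-2+\rho\le0.06\,\rho$ and $\delta\le0.932$.*

**Proposition 5.** *If $P$ is of type (a), then*
$$AS\le3R-\tfrac14f(x)\mu^2.\tag{7}$$

*Proof.* Fix $x$ and $\theta$. Both sides of (7) are homogeneous of degree three in $f$, so we may multiply $f$ by a constant and assume $f(x)=1$. For $c\in\mathbb R$, let
$$g_\pm(s,z)=f\big(x\pm su+z(n+cu)\big).$$
We mark with $\pm$ the quantities of Lemma 4 that belong to $g_\pm$. We claim that, for every $c$,
$$S=\sum_\pm\big(M_\mp\eta_0^\pm+m_\mp\eta_1^\pm+\tfrac12\eta_2^\pm\big).\tag{8}$$
For $c=0$ this is the definition of $S$, because $\mu'=\int_{\mathbb R}s^2\partial_nf(x+su)\,ds$. Passing from $0$ to $c$ adds $\pm c$, $\pm cm_\pm$ and $\pm2cM_\pm$ to $\eta_0^\pm$, $\eta_1^\pm$ and $\eta_2^\pm$, respectively. These changes cancel in (8).

We have $Q_++Q_-=A$. As $c$ runs through $\mathbb R$, the mass $Q_+$ takes every value in $(0,A)$. Choose $c$ so that
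$$Q_+/m_+=Q_-/m_-=A/\ell .$$
Put $a=m_+$ and $b=m_-$, so that $M_+=\rho_+a^2$ and $M_-=\rho_-b^2$. From (8) and $Q_\pm\eta_0^\pm\le m_\pm^2$ we obtain
$$\frac{AS}\ell\le W+\gamma_+\rho_+a^2b+\gamma_-\rho_-ab^2+\delta_+\rho_+^2a^3+\delta_-\rho_-^2b^3 .$$
Let $U=ab(\rho_+-\rho_-)$. We have $W=\rho_+a^2b+\rho_-ab^2$ and $\mu=\rho_+a^2-\rho_-b^2$, and direct expansion shows that
$$\rho_+^2a^3+\rho_-^2b^3=\rho_+^2a^2b+\rho_-^2ab^2+\frac{\mu^2-U^2}{\ell}.$$
Consequently,
$$AS\le3\ell W+\mu^2-U^2+\ell(E_++E_-),$$
where
$$E_\pm:=\rho_\pm m_\pm^2\big[(\gamma_\pm-2+\rho_\pm)\,m_\mp-(1-\delta_\pm)\,\rho_\pm m_\pm\big].$$
The right-hand side of (7) is $3\ell W+\frac54\mu^2$. It therefore remains to prove
$$\ell(E_++E_-)\le\tfrac14\mu^2+U^2.\tag{9}$$

By symmetry, assume $a\le b$. Lemma 4 gives
$$E_\pm\le\rho_\pm^2m_\pm^2\max\{0,\ 0.06\,m_\mp-0.068\,m_\pm\}.$$
In particular, $E_-\le0$. Completing the square in $\ell$,
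$$\ell\,(0.06\,b-0.068\,a)=0.064\,\ell(b-a)-0.004\,\ell^2\le0.256\,(b-a)^2 .$$
So the left-hand side of (9) is at most $0.256\,\rho_+^2a^2(b-a)^2$.

On the other hand, $a\mu-bU=\rho_+a(a-b)\ell$. Also $4a^2+b^2\le\frac54\ell^2$, since $a\le b$. The Cauchy–Schwarz inequality yields
$$\tfrac14\mu^2+U^2\ge\frac{(a\mu-bU)^2}{4a^2+b^2}\ge0.8\,\rho_+^2a^2(b-a)^2,$$
and (9) follows. ∎

## 4 Expected degree

The expected degree corresponds to $\psi(t)=2t^{-3}$ in Proposition 2. The constant $3$ in (7) is exactly what this exponent requires.

**Theorem 6.** *Let $P$ be a log-concave distribution on $\mathbb R^2$.*

1. *For every nondecreasing convex $\phi$, the function $x\mapsto\mathbb E\phi(N(x))$, which may take the value $+\infty$, is convex on $\Omega$.*
2. *The function $x\mapsto\mathbb EN(x)$ is strictly convex on $\Omega$.*

*Proof.* On the positive integers, $\phi(\cdot)=\phi(1)+\sum_{i\ge1}c_i(\cdot-i)_+$ with all $c_i\ge0$. For statement 1 it is thus enough to consider
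$$F_i(x):=\mathbb E(N(x)-i)_+=\sum_{k\ge i}(1-d_k(x)),\qquad i\ge1 .$$

Suppose first that $P$ is of type (a). By (2), Proposition 2 applies to $F_i$ with
$$\psi_i(t)=\sum_{k\ge i}k(k-1)(1-t)^{k-2}=\frac{d^2}{dt^2}\,\frac{(1-t)^i}{t}=\frac2{t^3}\Pr(B_{i,t}\le2),$$
where $B_{i,t}$ is binomial with parameters $i$ and $t$. Hence $t^3\psi_i(t)$ is nonincreasing, that is, $-\psi_i'(t)\ge3\psi_i(t)/t$. From (5) and (7),
$$\partial_v^2F_i\ \ge\ \int_0^{2\pi}\langle v,n\rangle^2\,\frac{\psi_i(A)}{A}\,(3R-AS)\,d\theta\ \ge\ \frac{f(x)}4\int_0^{2\pi}\langle v,n\rangle^2\,\frac{\psi_i(A)}A\,\mu^2\,d\theta .\tag{10}$$
So $F_i$ is convex. For general $P$, take the distributions $P_j$ of Lemma 1. By (3) and dominated convergence, their functions $F_i$ converge on $\Omega$ to that of $P$. This proves 1.

For statement 2, note that $\mathbb EN=1+F_1$ and $\psi_1(t)/t=2t^{-4}\ge2$. Let $v\ne0$ and $x\pm v\in\Omega$. For type (a), integrating (10) along the segment gives
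$$F_1(x+v)+F_1(x-v)-2F_1(x)\ge\frac12\int_{-1}^1(1-|t|)\,f(x+tv)\int_0^{2\pi}\langle v,n\rangle^2\mu(x+tv,\theta)^2\,d\theta\,dt .$$
By Lemma 1 and Fatou's lemma, this inequality holds for every log-concave $P$.

Suppose its right-hand side is zero. Then at two distinct points of the segment, $\mu=0$ for almost every $\theta$. By (1), every line through either of these points halves $P$. The strip between the two lines through them perpendicular to $v$ then has probability zero. This is impossible, because the interior of the strip meets $\Omega$. So the convex function $F_1$ satisfies the midpoint inequality strictly, which proves 2. ∎

Statement 1 can be read as a stochastic ordering. In the increasing convex order, the degree of $\lambda x+(1-\lambda)y$ is smaller than the mixture, with weights $\lambda$ and $1-\lambda$, of the degrees of $x$ and $y$.

**Corollary 7.** *For every log-concave distribution on $\mathbb R^2$, the expected degree depth is quasiconcave. Its trimmed regions $\{\mathrm{ED}\ge\alpha\}$, $\alpha>0$, are compact and convex. It has a unique deepest point and is nonincreasing along every ray from that point.*

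*Proof.* The trimmed region of level $\alpha$ is $\{x\in\Omega:\mathbb EN(x)\le1/\alpha\}$, which is convex by Theorem 6. It is compact because ED is upper semicontinuous and vanishes at infinity. Strict convexity of $\mathbb EN$ makes the deepest point unique, and quasiconcavity gives the monotonicity along rays. ∎

No symmetry is assumed in Corollary 7. Its last assertion is therefore not covered by Cascos (2007, Cor. 7).

## 5 A fixed number of observations

Theorem 6 shows that every tail of the series $\sum_k(1-d_k)$ is convex. We now turn to its individual terms.

### 5.1 Near the boundary

**Theorem 8.** *Let $P$ be uniform on a planar convex body $K$ whose boundary contains a segment. Then $d_k$ is not quasiconcave for any $k\ge3$.*

*More precisely, choose affine coordinates in which $K$ has area one, lies in the upper halfplane, and meets the horizontal axis in $[0,L]\times\{0\}$ with $L>0$. For fixed $k\ge3$ and $0<y<L$,*
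$$d_k\big((y,\varepsilon)\big)\sim\frac{k(k-1)}4\,\big(y^2+(L-y)^2\big)\,\varepsilon^2\log\frac1\varepsilon\qquad\text{as }\varepsilon\downarrow0.\tag{11}$$

*Proof.* By the locally uniform convergence in Lemma 1, formula (4) for $F=1-d_k$ extends to $K$. Take $x=(y,\varepsilon)$ and $v=(0,1)$. Pairing $\theta$ with $\theta+\pi$, we get
$$\frac{d}{d\varepsilon}\,d_k\big((y,\varepsilon)\big)=k(k-1)\int_{-\pi/2}^{\pi/2}\cos\theta\;W\,\big(A^{k-2}-(1-A)^{k-2}\big)\,d\theta,\qquad W=\tfrac12m_+m_-\ell .$$

Consider $0<\theta<\pi/2$, and put $\tau=\sqrt{\log(1/\varepsilon)}$. The lengths $m_\pm$ are bounded by the diameter of $K$, and $m_-\le\varepsilon/\sin\theta$. Hence the angles $\theta\le\tau\varepsilon$ and $\theta\ge1/\tau$ contribute $O(\tau\varepsilon)$ to the integral.

For $\tau\varepsilon\le\theta\le1/\tau$ and small $\varepsilon$, the ray from $x$ along $-u$ leaves $K$ through the segment. Uniformly in this range of angles,
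$$m_-=\varepsilon/\sin\theta\to0,\qquad A\to1,\qquad m_+\to L-y .$$
To check the last limit, note that every limit point of $x+m_+u$ lies in $K$ and on the horizontal axis. Conversely, for each $y'\in(y,L)$, the body $K$ contains a rectangle $[y,y']\times[0,h]$ with $h>0$.

In this range the integrand is therefore $(1+o(1))(L-y)^2\varepsilon/(2\theta)$. The positive angles thus contribute $(1+o(1))\frac12(L-y)^2\varepsilon\log(1/\varepsilon)$ to the integral. The negative angles contribute the same expression with $y$ in place of $L-y$. Since $d_k((y,\varepsilon))\to0$ as $\varepsilon\downarrow0$, integration in $\varepsilon$ gives (11).

The factor $y^2+(L-y)^2$ equals $L^2/2$ at $y=L/2$, and $5L^2/8$ at $y=L/4$ and $y=3L/4$. For small $\varepsilon$, the midpoint of $(L/4,\varepsilon)$ and $(3L/4,\varepsilon)$ is therefore less deep than both of these points. ∎

**Remark 9.** Failure of quasiconcavity is a strict inequality between the depths of three points, so it survives small perturbations of $K$. For each $k\ge3$, it therefore occurs on an open dense set of planar convex bodies in the Hausdorff metric. This set includes bodies that are smooth, strictly convex and centrally symmetric.

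### 5.2 Near the center

**Proposition 10.** *Let $k\ge3$. If $P$ is log-concave on $\mathbb R^2$, then $d_k$ is strictly concave on the convex set $\{\mathrm{HD}>3/\max(k+1,8)\}$. If $P$ is uniform on a planar convex body, the same holds on $\{\mathrm{HD}>2/\max(k,6)\}$.*

*Proof.* Let $\kappa=3$ in the first case. In the second, let $\kappa=2$ and normalize the area to one. Suppose first that $P$ is regular of the corresponding type, so that $AS\le\kappa R$.

Replacing $\theta$ by $\theta+\pi$ turns $(A,R,S)$ into $(1-A,R,-S)$. Put $q=k-2$. By (2) and (5),
$$-\partial_v^2d_k=\binom k2\int_0^{2\pi}\langle v,n\rangle^2\Big[q\big((1-A)^{q-1}+A^{q-1}\big)R-\big((1-A)^q-A^q\big)S\Big]d\theta .$$
The bracket is invariant under $\theta\mapsto\theta+\pi$. We estimate it in the orientation for which $A\le1/2$. There it is at least $R\,\chi(A)$, where
$$\chi(t):=q\big((1-t)^{q-1}+t^{q-1}\big)-\frac\kappa t\big((1-t)^q-t^q\big),\qquad 0<t\le\tfrac12 .$$
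Clearly $\chi(t)>0$ if $qt>\kappa(1-t)$. Since $r\mapsto r^{q-1}$ is convex,
$$(1-t)^q-t^q\le\tfrac q2(1-2t)\big((1-t)^{q-1}+t^{q-1}\big).$$
So $\chi(t)>0$ also if $2t>\kappa(1-2t)$. Together, these two conditions cover all $t$ above the threshold in the statement. On the stated set we obtain
$$-\partial_v^2d_k\ge\binom k2\int_0^{2\pi}\langle v,n\rangle^2\,\ell W\,\chi\big(\min\{A,1-A\}\big)\,d\theta .\tag{12}$$

For general $P$, take a compact segment in the stated set. By Lemma 1 it lies in the corresponding set of $P_j$ for large $j$. Integrate (12) along the segment and apply Fatou's lemma, as in the proof of Theorem 6. Since $\ell W>0$ on $\Omega$, this gives the strict midpoint inequality. Finally, $d_k$ is continuous on $\Omega$ as a uniform limit, so it is strictly concave on the stated set. ∎

It remains to locate the deepest points. For $k=3$, comparisons with the halfspace depth like the one below go back to Boros and Füredi (1984) and Wagner (2003).

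**Theorem 11.** *If $P$ is uniform on a planar convex body, then each $d_k$ with $k\ge3$ has exactly one maximizer. In particular, the simplicial median is unique. Moreover, the simplicial regions $\{d_3\ge\alpha\}$ are convex for $\alpha>13/54$, and the centroid has simplicial depth greater than $13/54$.*

*Proof.* Fix $x$ and put $\beta=\frac12-A$. Let $\nu$ be the probability on $[0,2\pi]$ with density $(M_++M_-)/2$. By (1), $\int_0^{2\pi}\mu\,(1-A)^{k-1}d\theta=0$. Hence (2) becomes
$$1-d_k(x)=k\int\big(\tfrac12+\beta\big)^{k-1}d\nu .$$
The shift $\theta\mapsto\theta+\pi$ preserves $\nu$ and changes the sign of $\beta$, so the odd powers of $\beta$ drop out:
$$1-d_k(x)=k\sum_{0\le2i\le k-1}\binom{k-1}{2i}2^{2i+1-k}\int\beta^{2i}\,d\nu .\tag{13}$$

Suppose that $\mathrm{HD}(x)\le1/3$. During a full turn, $\beta$ crosses $[-1/6,1/6]$ at least twice. Since $|\beta'|\le M_++M_-$, for $i\ge1$ we get
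$$\int\beta^{2i}d\nu\ \ge\ \frac12\int_0^{2\pi}\beta^{2i}|\beta'|\,d\theta\ \ge\ \int_{-1/6}^{1/6}t^{2i}dt=\frac{6^{-2i}}{3(2i+1)}\ \ge\ 18^{-2i}.$$

At the centroid, C4 gives $|\beta|\le1/18$. The continuous function $\beta$ has a zero, and $\nu$ has positive density. Hence $\int\beta^{2i}d\nu<18^{-2i}$ at the centroid, for every $i\ge1$.

By (13), the centroid is strictly deeper than every point with $\mathrm{HD}\le1/3$. All maximizers of $d_k$ thus lie in the convex set $\{\mathrm{HD}>1/3\}$. On this set $d_k$ is strictly concave by Proposition 10, so the maximizer is unique.

For $k=3$, formula (13) reads $d_3=\frac14-3\int\beta^2d\nu$, and $\frac14-3\cdot18^{-2}=13/54$. The centroid therefore has depth greater than $13/54$. Each region of level $\alpha>13/54$ lies in $\{\mathrm{HD}>1/3\}$, where $d_3$ is concave, and is therefore convex. ∎

## 6 Concluding remarks

For bivariate log-concave distributions, the expected degree depth is affine invariant, upper semicontinuous and quasiconcave, and it vanishes at infinity. It thus meets all the requirements that Cascos (2007) lists for a depth function. The depths $d_k$ from which it is built already fail quasiconcavity on a square. When convex central regions are wanted, this is a reason to prefer the expected degree depth to the simplicial depth.

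Our results are confined to the plane. The proof of Proposition 5 uses the fact that a point divides a line into two rays, and we do not know whether Theorem 6 holds in dimension three or more. We also do not know whether the simplicial median is unique for every bivariate log-concave density.

## Appendix

**Log-concave functions on a quadrant.** We keep the notation of Lemma 4. For $t\ge0$, put
$$g_t(s)=g(s,ts),\qquad m(t)=\int_0^\infty g_t(s)\,ds,\qquad M(t)=\int_0^\infty s\,g_t(s)\,ds,\qquad J=\int_0^\infty s^{1/3}g_0(s)\,ds .$$
Then $m(0)=m$, $M(0)=M$ and $Q=\int_0^\infty M(t)\,dt$. The first lemma consists of moment comparisons of a classical kind.

**Lemma 12.** *We have $g(0,0)M(t)\le m(t)^2$ for all $t\ge0$, and in particular $\rho\le1$. Further, $J^3\le m^2M$. If $\rho\ge1/2$, then $J^3\le\frac{27}{32}m^2M$.*

*Proof.* The function $g(0,0)\exp(-s\,g(0,0)/m(t))$ has the same value at $0$ and the same integral over $[0,\infty)$ as $g_t$. By log-concavity, $g_t$ lies first above it and then below it. So $g_t$ has the smaller first moment, which is the first claim.

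Let $h$ be the probability density on $[0,\infty)$ with mean one that is obtained by rescaling $g_0$. Then
$$h(0)=\rho,\qquad \frac{J^3}{m^2M}=\Big(\int_0^\infty s^{1/3}h(s)\,ds\Big)^3 .$$
Jensen's inequality gives the second claim.

Now let $\rho\ge1/2$, and let $h_0$ be the uniform density on $[0,2]$. By log-concavity, $\{h\ge1/2\}=[0,s_0]$ for some $s_0<2$. Thus $h-h_0$ is nonpositive on $(s_0,2]$ and nonnegative elsewhere. Let $\lambda$ be the affine function that agrees with $s^{1/3}$ at $s_0$ and at $2$. Then $(s^{1/3}-\lambda)(h-h_0)\le0$ everywhere. Also $\int\lambda\,(h-h_0)\,ds=0$, because $h$ and $h_0$ have equal masses and equal means. Hence
$$\int_0^\infty s^{1/3}h\,ds\le\int_0^\infty s^{1/3}h_0\,ds=\tfrac34\,2^{1/3},$$
and cubing gives the third claim. ∎

The proof of the next lemma adapts the monotone rearrangement argument behind the theorems of Busemann (1949) and Ball (1988). Here the two rays carry different weights.

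**Lemma 13.** *For every $t>0$,*
$$m+t\eta_1\le2\,\Big(\frac{J^3}{e\,M(t)}\Big)^{1/2}.$$

*Proof.* Define the smooth increasing bijection $T$ of $(0,\infty)$ by
$$\frac1{M(t)}\int_0^{T(s)}r\,g_t(r)\,dr=\frac1J\int_0^sr^{1/3}g_0(r)\,dr .$$
In this proof primes denote derivatives in $s$. Differentiating the definition gives
$$\frac{g_0(s)}{g_t(T)}=e\,YZ^2,\qquad\text{where}\quad Y:=\frac{sT'}T,\quad Z:=\frac{T}{s^{2/3}}\Big(\frac J{e\,M(t)}\Big)^{1/2}.$$

The concave function $\log g$ lies below its tangent plane at $(s,0)$. Evaluate this inequality at $(T,tT)$ and multiply it by $s\,g_0(s)/T$. We get
$$\begin{aligned}-ts\,\partial_zg(s,0)&\le\frac{s\,g_0}T\log\frac{g_0}{g_t(T)}+g_0'\cdot\Big(s-\frac{s^2}T\Big)\\&=\frac{s\,g_0}T\big(\log Y-Y+2\log Z+3\big)-g_0+\Big[g_0\cdot\Big(s-\frac{s^2}T\Big)\Big]'.\end{aligned}$$
Since $\log r\le r-1$, we have $\log Y-Y+2\log Z+3\le2Z$. Therefore
$$g_0-ts\,\partial_zg(s,0)\le2\Big(\frac J{e\,M(t)}\Big)^{1/2}s^{1/3}g_0+\Big[g_0\cdot\Big(s-\frac{s^2}T\Big)\Big]' .$$
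The expression in square brackets tends to zero at infinity, because $g_0$ decreases rapidly and $T$ is increasing. It also tends to zero at the origin, where $T(s)$ is of exact order $s^{2/3}$. Integration over $(0,\infty)$ completes the proof. ∎

*Proof of Lemma 4.* By C1, the function $z\mapsto\int_0^\infty g(s,z)\,ds$ is log-concave. It is therefore at most $m\,e^{-z\eta_0/m}$. If $\eta_0>0$, integration gives $Q\eta_0\le m^2$. If $\eta_0\le0$, this inequality is trivial.

Rescaling the variable $z$ leaves $\rho$, $\gamma$ and $\delta$ unchanged, so we may assume $Q=M$. Then $\gamma=\eta_1/m$ and $\delta=\eta_2/(2M)$. The function $w(t):=(M/M(t))^{1/2}$ satisfies
$$\int_0^\infty w(t)^{-2}\,dt=1.\tag{14}$$

By C2, both $w(t)$ and $m/m(t)$ are convex. They equal $1$ at $t=0$, where their derivatives are $\delta$ and $\gamma$, respectively. Put $\sigma=\sqrt\rho$ and $\Gamma=4J^3/(e\,m^2M)$. The two tangent lines at $0$, together with Lemmas 12 and 13, give
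$$w(t)\ge1+\delta t,\qquad w(t)\ge\sigma\,\frac m{m(t)}\ge\sigma(1+\gamma t),\qquad w(t)\ge\Gamma^{-1/2}(1+\gamma t).\tag{15}$$
Inserting each of these bounds in (14), we find
$$\delta\le1,\qquad\rho\gamma\le1,\qquad\gamma\le\Gamma .$$
Each of these inequalities is trivial when its left-hand side is nonpositive.

If $\gamma\le2-\rho$, the first alternative of the lemma holds. Suppose therefore that $\gamma>2-\rho$, so that $\gamma>1$. By Lemma 12, $\gamma\le4/e<3/2$, and hence $\rho>1/2$. A second use of Lemma 12 gives
$$\gamma\le\frac{27}{8e}<1.242 .$$
Since $1/\rho\ge\gamma$,
$$\frac{\gamma-2+\rho}\rho=1-\frac{2-\gamma}\rho\le(\gamma-1)^2<0.06 .$$

It remains to bound $\delta$. Note that $\rho>2-\gamma>0.758$, so $3/4<\sigma\le1$. Assume that $\delta>\frac34\gamma$. By (14) and the first two bounds in (15), after the substitution $r=\gamma t$,
$$\gamma\le\int_0^\infty\max\big\{1+\tfrac34r,\ \sigma(1+r)\big\}^{-2}\,dr .$$
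The two affine functions cross at $r=(1-\sigma)/(\sigma-\frac34)$, so the integral equals
$$\frac{4(1-\sigma)}\sigma+\frac{4\sigma-3}{\sigma^2}=\frac{1-4(1-\sigma)^2}{\sigma^2}\le\frac{1-(1-\rho)^2}{\rho}=2-\rho .$$
This contradicts $\gamma>2-\rho$. Hence $\delta\le\frac34\gamma<0.932$, and the second alternative holds. ∎
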